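# A cube root law for submodular functions with $t$-wise independent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the expected value of a nonnegative monotone submodular function can be when its $n$ Bernoulli inputs have given marginal probabilities and are only known to be $t$-wise independent. We compare this minimum with the concave closure, which is the maximum over all joint distributions with the same marginals. For all $2\le t\le n$, we prove that the largest possible ratio is

$$\Theta\left(\left(\frac{n}{t\log(2n/t)}\right)^{1/3}\right).$$

The upper bound allows arbitrary marginals. The lower bound holds for matroid rank functions with identical marginals, even when the concave closure is replaced by the expected value under mutual independence. Under pairwise independence the ratio is therefore $\Theta((n/\log n)^{1/3})$, and it stays bounded if and only if $t=\Omega(n)$. The same order is the worst-case loss from $t$-wise independence in distributionally robust maximization, in auctions with a matroid constraint, and in offline contention resolution on $n$-element matroids.

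**Keywords:** Submodularity, pairwise independence, bounded independence, correlation gap, distributionally robust optimization, mechanism design

## 1. Introduction

Correlation among random inputs can raise the expected value of a monotone submodular function by at most a factor $e/(e-1)$ over mutual independence (Calinescu et al., 2007; Agrawal et al., 2012). To understand weaker notions of independence, Ramachandra and Natarajan (2022) defined two extensions of a set function: the largest and the smallest expected value over pairwise independent distributions with given marginals. They analyzed the upper extension and conjectured that it is always within a factor $4/3$ of the concave closure. The conjecture fails for five inputs (Ramachandra and Natarajan, 2026), and the worst-case factor tends to $e/(e-1)$ (Ramachandra, 2026).

The upper extension describes the most favourable distribution. A decision maker who knows only that the inputs are pairwise independent can count on no more than the lower extension, which that paper left unanalyzed. We determine the worst-case gap between the lower extension and the concave closure up to absolute constants, for every number of inputs and every order of independence. For pairwise independence the answer is $\Theta((n/\log n)^{1/3})$. The best earlier lower bound we know is $\Omega(\log n/\log\log n)$, from Dughmi et al. (2024), and we know of no earlier $o(n)$ upper bound.

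### 1.1. Preliminaries

Let $\mathcal F_n$ be the set of monotone submodular functions $f:2^{[n]}\to\mathbb R_+$ with $f(\emptyset)=0$. This normalization is harmless, since subtracting $f(\emptyset)$ can only increase the ratios we study. Write $f(A|U)=f(A\cup U)-f(U)$. This quantity is nonincreasing in $U$, and $f_U=f(\cdot|U)$ belongs to $\mathcal F_n$.

For $x\in[0,1]^n$, let $|x|=\sum_i x_i$ and $x^B=\prod_{i\in B}x_i$. The vector $x_E$ agrees with $x$ on $E$ and is zero elsewhere. The law of a random set that contains each $i$ independently with probability $x_i$ is $\mu_x$. Logarithms are natural.

**Definition 1 (Multilinear extension and concave closure)** *The multilinear extension $F(x)$ is the expected value of $f$ under $\mu_x$. The concave closure $f^+(x)$ is the maximum of $\mathbb Ef(S)$ over random sets $S$ with $\mathbb P(i\in S)=x_i$ for all $i$.*

**Theorem 2** *[Calinescu et al. (2007); Agrawal et al. (2012)] Every $f\in\mathcal F_n$ satisfies $F(x)\ge(1-1/e)f^+(x)$.*

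We also use the following inequalities, valid for $U,E\subseteq[n]$ and $\theta\in[0,1]$:

$$f^+(x)\le f(U)+f_U^+(x)\le f(U)+\sum_i x_if(i|U),\tag{1}$$

$$f^+(x)\le f^+(x_E)+f^+(x_{[n]\setminus E}),\tag{2}$$

$$f^+(\theta x)\ge\theta f^+(x).\tag{3}$$

The first two follow from monotonicity and subadditivity. For the third, mix an optimal distribution with the empty set.

## 2. Set functions with $t$-wise independent random inputs

### 2.1. The lower extension

Throughout, $2\le t\le n$. A random set $S$ is *$t$-wise independent with marginals $x$* if $\mathbb P(B\subseteq S)=x^B$ whenever $|B|\le t$.

A *thinning* of $S$ keeps each element independently with a prescribed probability. It is a *$\theta$-thinning* if all these probabilities equal $\theta$. Thinning preserves $t$-wise independence, and so does intersecting with a fixed set or with an independent $t$-wise independent set.

**Definition 3 (Lower $t$-wise independent extension)** *Let $f_t^{--}(x)$ be the minimum of $\mathbb Ef(S)$ over $t$-wise independent $S$ with marginals $x$. With the convention $0/0=1$, let*

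$$\Gamma(n,t)=\sup_{f\in\mathcal F_n,\ x\in[0,1]^n}\frac{f^+(x)}{f_t^{--}(x)}.$$

For $t=2$, this is the extension $f^{--}$ in Remark 6 of Ramachandra and Natarajan (2022). Note that $f_t^{--}\le F\le f^+$.

### 2.2. Key contributions

Set $\Lambda=t\log(2n/t)$, so that $2\log2\le\Lambda<n$.

**Theorem 4** *There is an absolute constant $C$ such that, for all $2\le t\le n$, all $f\in\mathcal F_n$ and all $x\in[0,1]^n$,*

$$f^+(x)\le C\,(n/\Lambda)^{1/3}f_t^{--}(x).$$

**Theorem 5** *For all $2\le t\le n$ and $p\in(0,1]$, there is a matroid on $[n]$ whose rank function satisfies, at $x=(p,\dots,p)$,*

$$\frac{F(x)}{f_t^{--}(x)}\ge\frac1{400}\min\left\{\frac{pn}{\Lambda},\frac1{\sqrt p}\right\}.$$

Taking $p=(\Lambda/n)^{2/3}$ gives

$$\Gamma(n,t)=\Theta\big((n/\Lambda)^{1/3}\big).\tag{4}$$

The upper bound uses (1), with $U$ a union of a few copies of $S$. Another copy meets $U$ in many places, so its elements add little to $U$. This already gives the exponent $1/3$.

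To gain the logarithm, we ask the copies to overlap more than independent copies typically do. This event has probability only $(t/n)^{O(t)}$. However, $t$-wise independence provides tail bounds of just this strength, and so the rare event constrains the mean.

Sections 3 and 4 prove Theorem 4 for larger and for small marginals, respectively. Section 5 proves Theorem 5, and Section 6 closes with a conjecture.

### 2.3. Applications and related work

The three corollaries below are proved in Appendix A.

1\. *Distributionally robust optimization.* A planner chooses one of finitely many rewards $f\in\mathcal F_n$. The planner knows $x$ and wants to maximize the worst-case expected reward $f_t^{--}(x)$.

**Corollary 6** *A choice that maximizes $F(x)$ attains at least a $1/\Gamma(n,t)$ fraction of the robust optimum. On some instances it attains only an $O(1/\Gamma(n,t))$ fraction.*

2\. *Mechanism design.* There are $n$ buyers with finitely supported nonnegative values, and the set of buyers served must be independent in a matroid. Let $\mathrm{OPT}$ be the optimal revenue when the values are mutually independent with the given marginal distributions. Yan (2011) showed that sequential posted prices then earn at least $(1-1/e)\mathrm{OPT}$.

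**Corollary 7** *There is a sequential posted-price mechanism, depending only on the matroid and the marginal distributions, that earns $\Omega(\mathrm{OPT}/\Gamma(n,t))$ under every $t$-wise independent distribution of values. For some matroid and some $t$-wise independent values, every individually rational mechanism earns $O(\mathrm{OPT}/\Gamma(n,t))$.*

3\. *Contention resolution.* Let the marginals $x$ of $S$ lie in the independent set polytope of a matroid. An offline contention resolution scheme, which may depend on the law of $S$, selects an independent subset of $S$. It is *$c$-balanced* if it selects each $i$ with probability at least $cx_i$.

**Corollary 8** *The best balance that can be guaranteed for all matroids on $n$ elements and all $t$-wise independent distributions is $\Theta((\Lambda/n)^{1/3})$.*

The closest earlier work is Dughmi et al. (2024). They show that the optimal balance under pairwise independence is $\Theta(1/d)$ for matroids of rank $d$. Their hard instance has $dq^d$ elements with $q\ge d$, which gives the bound $\Gamma(n,2)=\Omega(\log n/\log\log n)$ quoted above. Constant guarantees are known for a single item (Caragiannis et al., 2021) and for uniform, laminar, graphic, cographic, transversal and regular matroids (Gupta et al., 2024; see also Dughmi et al., 2024). For non-monotone functions with marginals $1/2$, Chekuri et al. (2026) show that pairwise independence can lose a factor $\Omega(\sqrt{\log n})$.

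The matroids in Section 5 are those of Balcan and Harvey (2018), who used them to prove a $\tilde\Omega(n^{1/3})$ lower bound for learning submodular functions. We combine them with a correction to exact independence in the manner of Alon et al. (2003). The upper bound is the main new argument. Its comparison of a planted distribution with an independent one is in the spirit of proofs of the spread lemma, such as Mossel et al. (2022).

## 3. Upper bound for marginals bounded from below

### 3.1. Two key lemmas

A $t$-wise independent set of small expected size behaves much like a mutually independent one.

**Lemma 9** *Let $Y$ be $t$-wise independent with marginals $y$. Suppose that all $y_i\le1/2$ and that $|y|\le\varepsilon t$, where $\varepsilon\le1/50$. Then:*

*a) $\mathbb P(Y=B)\ge(1-18\varepsilon)\mu_y(B)\ge\mu_y(B)/2$ if $|B|\le t/2$;*

*b) $\mathbb P(Y=B)\le4\mu_y(B)$ if $|B|\le t/2+1$;*

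*c) $\mathbb P(|Y|>t/2)\le5\varepsilon^2$.*

**Proof** Let $|B|\le t/2+1$. We may assume $y^B>0$. Put $s=t-|B|\ge0$, so that $|y|\le2\varepsilon(s+1)$.

Given $B\subseteq Y$, the events $\{i\in Y\}$ for $i\notin B$ are $s$-wise independent with unchanged probabilities. By the Bonferroni inequalities, the probability that none occurs lies between the inclusion–exclusion sums of orders $s-1$ and $s$. (For $s=0$ these are $0$ and $1$.) The product $\prod_{i\notin B}(1-y_i)$ lies between the same two sums, which differ by at most $|y|^s/s!$. This product is at least $e^{-2|y|}$. Since $(s+1)^s/s!\le e^{s+1}$,

$$\left|\frac{\mathbb P(Y=B)}{\mu_y(B)}-1\right|\le e^{2|y|}\frac{|y|^s}{s!}\le e^{1+4\varepsilon}\left(2\varepsilon e^{1+4\varepsilon}\right)^s\le3(6\varepsilon)^s.$$

This proves (b). It also proves (a), where $s\ge1$.

For (c), let $u=\lfloor t/2\rfloor$. Then $u(u+1)\ge t^2/5$ and $\mathbb E[|Y|(|Y|-1)]\le|y|^2$. Apply Markov's inequality. ∎

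**Lemma 10** *If $S$ is $t$-wise independent with marginals $x$ and $f\in\mathcal F_n$, then*

$$f^+(x)\le200\,(1+|x|/t)\,\mathbb Ef(S).$$

**Proof** Let $\theta=1/(2+50|x|/t)$, $y=\theta x$ and $R\sim\mu_y$. Applying Lemma 9(a) to a $\theta$-thinning of $S$ gives

$$\mathbb Ef(S)\ge\tfrac12\,\mathbb E\big[f(R)\mathbf 1\{|R|\le t/2\}\big].$$

Let $u=\lfloor t/2\rfloor\ge t/3$. Expanding $f(R)$ into marginal contributions gives

$$\mathbb E\big[f(R)\mathbf 1\{|R|>t/2\}\big]=\sum_i y_i\,\mathbb E\big[f(i\,|\,R\cap[i-1])\,\mathbf 1\{|R\setminus\{i\}|\ge u\}\big].$$

In each expectation, the first factor is decreasing in $R$ and the second is increasing. By Harris's inequality and Markov's inequality, the sum is at most $F(y)|y|/u\le\frac3{50}F(y)$. Hence, by Theorem 2 and (3),

$$\mathbb Ef(S)\ge0.47F(y)\ge\theta f^+(x)/4.\qquad∎$$

### 3.2. Intersections of independent copies

**Lemma 11** *Let $S$ be $t$-wise independent with marginals $x$, and suppose every nonzero $x_i$ is at least $\theta\in(0,1]$. For $f\in\mathcal F_n$ and integers $r\ge0$, $T\ge1$,*

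$$f^+(x)\le\left[rT+200\left(\frac1{(\theta T)^r}+\frac{|x|}{tT^r}\right)\right]\mathbb Ef(S).$$

**Proof** Write $v=\mathbb Ef(S)$. Thin a copy of $S$ so that all its nonzero marginals become $\theta$, and call the result $A$. Let $A_1,A_2,\dots,A_1',A_2',\dots$ be independent copies of $A$, independent of $S$. Define

$$U_j=A_1\cup\dots\cup A_j,\qquad Y_\ell=S\cap A'_1\cap\dots\cap A'_\ell,$$

with $U_0=\emptyset$ and $Y_0=S$.

Put $a=\ell T$ and add the sets $Y_\ell\cap A_j$ to $U_a$ one at a time, for $j=a+1,\dots,a+T$. Just before step $j$, the current set is contained in $U_{j-1}$. Therefore

$$f(Y_\ell|U_a)\ge\sum_{j=a+1}^{a+T}f(Y_\ell\cap A_j\,|\,U_{j-1}).$$

The set $Y_\ell\cap A_j$ has the law of $Y_{\ell+1}$ and is independent of $U_{j-1}$. Each term thus has expectation at least $\mathbb Ef(Y_{\ell+1}|U_{a+T})$. Induction on $\ell$ gives

$$\mathbb Ef(Y_r|U)\le v/T^r,\qquad\text{where }U=U_{rT}.$$

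Given $U$, the set $Y_r$ is $t$-wise independent with marginals $\theta^rx$. By (3) and Lemma 10,

$$f_U^+(x)\le\theta^{-r}f_U^+(\theta^rx)\le200\,(\theta^{-r}+|x|/t)\,\mathbb E[f(Y_r|U)\mid U].$$

Substitute this into (1), take expectations, and use $\mathbb Ef(U)\le rTv$. ∎

## 4. Upper bound for small marginals

### 4.1. A coupling with little mutual information

We construct a set $A$ that costs about as much as $S$ and usually contains a random sample of $S$, yet reveals little about $S$.

**Lemma 12** *Let $S$ be $t$-wise independent with law $D$ and marginals $x_i\le\beta\le1/2$. Suppose $\varepsilon=\beta^2n/t\le1/50$. Then $S$ can be coupled with random sets $B$ and $A$ so that:*

*a) $B$ is a $\beta$-thinning of $S$, and $\mathbb P(B\not\subseteq A)\le5\varepsilon^2$;*

*b) $\mathbb Ef(A)\le2\,\mathbb Ef(S)$ for every nonnegative $f$;*

*c) the law of $(S,A)$ has a density $h$ with respect to $D\otimes D$, and $\mathbb E\log h(S,A)\le30\beta^2n$.*

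**Proof** Ignore the elements with $x_i=0$. Draw $B$ from $S$ using the kernel

$$\pi(B|S)=\beta^{|B|}(1-\beta)^{|S\setminus B|}\mathbf 1\{B\subseteq S\}.$$

The law $\nu$ of $B$ is $t$-wise independent with marginals $y=\beta x$, and $|y|\le\beta^2n=\varepsilon t$. So Lemma 9 applies. Call $B$ *small* if $|B|\le t/2$, and *large* otherwise.

Given $B$, draw $A$ independently of $S$ as follows. If $B$ is small, use the probabilities $D(A)\pi(B|A)/\nu(B)$, which form the conditional law of $S$ given $B$. If $B$ is large, use $D$.

A small $B$ is contained in $A$, so (a) follows from Lemma 9(c). Each of the two cases contributes at most $D(A)$ to the probability of a given set $A$, which proves (b).

For (c), the density is

$$h(S,A)=\sum_{B\text{ small}}\frac{\pi(B|S)\pi(B|A)}{\nu(B)}+\mathbb P(B\text{ large}\mid S).$$

Only sets $B\subseteq S\cap A$ contribute to the sum. For these the numerator is at most $\beta^{2|B|}$, and Lemma 9(a) gives $\nu(B)\ge(1-18\varepsilon)e^{-2|y|}\beta^{|B|}x^B$. Hence the sum is at most

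$$\frac{e^{2|y|}}{1-18\varepsilon}\prod_{i\in S\cap A}\left(1+\frac\beta{x_i}\right).$$

This bound is at least one, and $\log(a+z)\le\log a+z$ for $a\ge1$ and $z\ge0$. It follows that

$$\mathbb E\log h(S,A)\le2|y|+36\varepsilon+5\varepsilon^2+\sum_i\mathbb P(i\in S\cap A)\frac\beta{x_i}.\tag{5}$$

If $B$ is small and $i\notin B$, parts (a) and (b) of Lemma 9 give

$$\mathbb P(i\in A\mid B)=\frac{1-\beta}\beta\cdot\frac{\nu(B\cup\{i\})}{\nu(B)}\le\frac{1-\beta}{\beta}\cdot\frac{8\beta x_i}{1-\beta x_i}\le8x_i.$$

If $B$ is large, this conditional probability is $x_i$. Since $A$ and $S$ are independent given $B$,

$$\mathbb P(i\in S\cap A)\le\mathbb P(i\in B)+8x_i\,\mathbb P(i\in S)\le9\beta x_i.$$

Finally, $t\ge2$ gives $36\varepsilon+5\varepsilon^2\le19\beta^2n$. The right side of (5) is therefore at most $(2+19+9)\beta^2n$. ∎

### 4.2. From a rare event to a bound on the mean

We use the tail inequality of Bellare and Rompel (1994, Lemma 2.3). Let $s\ge4$ be even, and let $X$ be a sum of $s$-wise independent random variables in $[0,1]$, with $\mathbb EX=\lambda$. Then, for $a>0$,

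$$\mathbb P(|X-\lambda|\ge a)\le8\left(\frac{s\lambda+s^2}{a^2}\right)^{s/2}.\tag{6}$$

By Chebyshev's inequality, (6) also holds for $s=2$.

Let $N=n/t$ and $G=\lceil12(N/\log N)^{1/3}\rceil$. Fix an absolute constant $N_0$ such that, for all $N\ge N_0$,

$$N\le G^{10/3},\qquad \frac N{G^4}\le\frac1{50},\qquad \frac{5N^2}{G^7}\le\frac14,\qquad G\ge8N^{1/4},\qquad N^{1/12}>32.\tag{7}$$

**Lemma 13** *Let $N\ge N_0$ and $f\in\mathcal F_n$. If $S$ is $t$-wise independent with marginals $x_i\le G^{-2}$, then $f^+(x)\le650\,G\,\mathbb Ef(S)$.*

**Proof** Write $v=\mathbb Ef(S)$ and let $D$ be the law of $S$. If $|x|<tG$, Lemma 10 suffices. So assume $|x|\ge tG$.

*Step 1: planting.* Apply Lemma 12 with $\beta=G^{-2}$, so that $\varepsilon=N/G^4$. Given $S$, draw $G$ conditionally independent pairs $(B_j,A_j)$ from that coupling. Put $Y=\bigcup_jB_j$ and $U=\bigcup_jA_j$. Then $\mathbb Ef(U)\le2Gv$, and $\mathbb P(Y\not\subseteq U)\le5G\varepsilon^2\le1/4$ by (7).

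The set $Y$ is a $q$-thinning of $S$, with $q=1-(1-\beta)^G\ge1/(2G)$. By submodularity,

$$q\sum_{i\in S}\mathbb E[f(i|Y)\mid S]\le\mathbb E\Big[\sum_{i\in Y}f(i\,|\,Y\setminus\{i\})\ \Big|\ S\Big]\le f(S).$$

Thus $\mathbb E\sum_{i\in S}f(i|Y)\le2Gv$. Two applications of Markov's inequality now show that the event

$$\mathcal E=\Big\{f(U)\le16Gv\ \text{ and }\ \sum_{i\in S}f(i|U)\le16Gv\Big\}$$

has probability at least $1-\frac14-\frac18-\frac18=\frac12$.

*Step 2: change of measure.* Let $P$ be the law of $(S,A_1,\dots,A_G)$, and let $Q=D^{\otimes(G+1)}$. The density of $P$ with respect to $Q$ is $\prod_jh(S,A_j)$. By Lemma 12(c), the relative entropy satisfies

$$\mathrm{KL}(P\|Q)\le\frac{30n}{G^3}\le\frac{t\log N}{48}.$$

The data processing inequality gives $\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log(1/Q(\mathcal E))-\log2$. Hence $Q(\mathcal E)\ge N^{-t/24}/4$.

Under $Q$, the sets $S$ and $U$ are independent. So there is a *fixed* set $U$ with $f(U)\le16Gv$ for which the weights $w_i=f(i|U)$ satisfy

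$$\mathbb P\Big(\sum_{i\in S}w_i\le16Gv\Big)\ge\tfrac14N^{-t/24},\qquad S\sim D.\tag{8}$$

*Step 3: removing the heaviest elements.* Order the elements by nonincreasing weight. Let $H$ be the shortest initial segment with $|x_H|\ge tG$, so that $|x_H|\le2tG$. Let $\omega$ be the last weight in $H$. We claim that

$$\sum_{i\notin H}x_iw_i\le32Gv.\tag{9}$$

This is clear if $\omega=0$. Otherwise, let $X=\sum_{i\in S}\min(w_i/\omega,1)$, whose mean $\lambda$ is at least $tG$. Apply (6) with $s=2\lfloor t/2\rfloor\ge2t/3$, and then (7):

$$\mathbb P(X\le\lambda/2)\le8(8/G)^{t/3}\le8N^{-t/12}<\tfrac14N^{-t/24}.$$

Comparing with (8), some outcome has both $X>\lambda/2$ and $\omega X\le\sum_{i\in S}w_i\le16Gv$. So $\omega\lambda\le32Gv$. The left side of (9) is at most $\omega\lambda$, which proves the claim.

Now split $x$ using (2). Apply Lemma 10 to $S\cap H$, and apply (1) and (9) to the remaining elements:

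$$f^+(x)\le200(1+2G)v+16Gv+32Gv\le650\,Gv.\qquad∎$$

### 4.3. Main result with general marginals

**Proof of Theorem 4** Let $S$ attain $v=f_t^{--}(x)$. If $N<N_0$, Lemma 10 gives $f^+(x)\le200(1+N_0)v$, which suffices because $n/\Lambda>1$.

Otherwise, partition the ground set into the three classes of Table 1. Apply the indicated result to $S\cap E$ for each class $E$, using $\mathbb Ef(S\cap E)\le v$.

Table 1: The three ranges of marginal probabilities.

| Class $E$ | Result used | Bound on $f^+(x_E)$ |
|---|---|---|
| $x_i\le G^{-2}$ | Lemma 13 | $650\,Gv$ |
| $G^{-2}<x_i\le G^{-4/3}$ | Lemma 11 with $r=1$, $T=G$, $\theta=G^{-2}$ | $[G+200(G+NG^{-7/3})]\,v$ |
| $x_i>G^{-4/3}$ | Lemma 11 with $r=3$, $T=G$, $\theta=G^{-4/3}$ | $[3G+200(G+NG^{-3})]\,v$ |

Since $N\le G^{10/3}$, inequality (2) gives $f^+(x)\le1500\,Gv$. Finally, $G=O((n/\Lambda)^{1/3})$. ∎

## 5. Lower bound for rank functions of matroids

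We choose a random family of sets that nearly supports a $t$-wise independent distribution. We then give every member low rank, while a fresh random set keeps high rank.

**Proof of Theorem 5** Let $k=pn$ and $g=\min\{k/\Lambda,p^{-1/2}\}$. If $g\le100$, the free matroid suffices. So assume $g>100$. Then $t/n\le p\le1/2$ and $k\ge100$. Set

$$b=\left\lceil48\max\{\Lambda,np^{3/2}\}\right\rceil,\qquad\tau=\lceil2k/b\rceil,\qquad m=\lceil e^{8\Lambda}\rceil.$$

Note that $b\le49k/g\le k/2$ and $\tau\le3k/b$. Draw $A_0,A_1,\dots,A_m$ independently from $\mu=\mu_{(p,\dots,p)}$.

*Step 1: exact independence.* The functions

$$\chi_B(A)=\prod_{i\in B}\frac{\mathbf 1\{i\in A\}-p}{\sqrt{p(1-p)}}$$

are orthonormal under $\mu$ and satisfy $|\chi_B|\le p^{-|B|/2}$. A distribution is $t$-wise independent with marginals $p$ exactly when $\chi_B$ has mean zero for all $1\le|B|\le t$. Sums over $B$ in this step run over these sets, of which there are at most $(en/t)^t$.

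Let $\hat\mu$ be the empirical law of $A_1,\dots,A_m$. Put $c_B=\mathbb E_{\hat\mu}\chi_B$ and $\Delta=p^{-t/2}\sum_B|c_B|$. Since $\mathbb E|c_B|\le m^{-1/2}\le(2n/t)^{-4t}$ and $p\ge t/n$,

$$\mathbb E\Delta\le p^{-t/2}(en/t)^t(2n/t)^{-4t}\le p/4.$$

So $\Delta\le p$ with probability at least $3/4$. When this holds, define

$$D(A)=\frac1{1+p}\Big[\hat\mu(A)+\mu(A)\Big(p-\sum_Bc_B\chi_B(A)\Big)\Big].$$

The factor multiplying $\mu(A)$ lies in $[0,2p]$. By orthonormality, $D$ has total mass one and each $\chi_B$ with $1\le|B|\le t$ has mean zero under $D$. Thus $D$ is $t$-wise independent with marginals $p$, and

$$D\le\hat\mu+2p\mu.\tag{10}$$

*Step 2: small overlaps.* For $J\subseteq\{0,\dots,m\}$, let

$$A(J)=\bigcup_{j\in J}A_j,\qquad \mathrm{ex}(J)=\sum_{j\in J}|A_j|-|A(J)|.$$

Consider the property

$$\mathrm{ex}(J)\le b|J|/2\qquad\text{whenever }|J|\le2\tau.\tag{11}$$

Fix $J$ of size $s\le2\tau\le6k/b$, and note that $sp\le1/8$. The variable $\mathrm{ex}(J)$ is a sum of $n$ independent copies of $(Z-1)^+$, where $Z$ is binomial with parameters $s$ and $p$. We have

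$$\mathbb Ee^{(Z-1)^+}\le1+\sum_{z\ge2}e^{z-1}\frac{(sp)^z}{z!}\le1+2(sp)^2.$$

Also $2ns^2p^2\le12sn^2p^3/b\le bs/4$. Hence $\mathbb P(\mathrm{ex}(J)>bs/2)\le e^{-bs/4}$.

Since $(m+1)e^{-b/4}\le2e^{-4\Lambda}\le1/128$, a union bound shows that (11) fails with probability at most $1/16$. By Markov's inequality, with probability at least $3/4$ over $A_1,\dots,A_m$, property (11) holds with conditional probability at least $3/4$ over $A_0$.

Fix $A_1,\dots,A_m$ for which this is true and also $\Delta\le p$. In particular, (11) holds for subsets of $[m]$.

*Step 3: the matroid.* Following Balcan and Harvey (2018), define for $S\subseteq[n]$ and $J\subseteq[m]$

$$\delta(S,J)=|S\cup A(J)|-\sum_{j\in J}(|A_j|-b)=|S\setminus A(J)|+b|J|-\mathrm{ex}(J),$$

and let

$$f(S)=\min\Big\{\lceil k\rceil,\ \min_{J\subseteq[m],\,|J|\le\tau}\delta(S,J)\Big\}.$$

By (11), $\delta(S,J)\ge b|J|/2$ for $|J|\le2\tau$. So $f(\emptyset)=0$, and $\delta(S,J)\ge\lceil k\rceil$ when $\tau<|J|\le2\tau$. Consequently $f(S)\le\delta(S,J)$ for all $|J|\le2\tau$. The function $f$ is integer valued, and adding an element increases it by $0$ or $1$.

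To check submodularity, take sets $S$ and $S'$. If either has value $\lceil k\rceil$, the required inequality follows from monotonicity. Otherwise, let $J$ and $J'$ attain the respective minima. The union of $S\cup A(J)$ and $S'\cup A(J')$ is $(S\cup S')\cup A(J\cup J')$. Their intersection contains $(S\cap S')\cup A(J\cap J')$. Therefore

$$f(S)+f(S')\ge\delta(S\cup S',J\cup J')+\delta(S\cap S',J\cap J')\ge f(S\cup S')+f(S\cap S').$$

So $f$ is the rank function of a matroid.

*Step 4: the two expectations.* For $j\in[m]$ we have $f(A_j)\le\delta(A_j,\{j\})=b$. By (10) and $f(S)\le|S|$,

$$f_t^{--}(x)\le b+2pk\le2b\le98k/g.$$

On the other hand, suppose $A_0$ satisfies (11). For $J\subseteq[m]$ with $|J|\le\tau$,

$$\delta(A_0,J)=|A_0|+b|J|-\mathrm{ex}(J\cup\{0\})\ge|A_0|-b/2.$$

By Chebyshev's inequality, $|A_0|\ge3k/4$ with probability at least $3/4$. Since $b\le k/2$, we get $f(A_0)\ge k/2$ with probability at least $1/2$. Thus $F(x)\ge k/4$, and the ratio is at least $g/392$. ∎

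**Remark 14** *For identical marginals $p\le\sqrt{t/n}$, Lemma 10 and Lemma 11 (with $r=1$, $\theta=p$ and $T=\lceil p^{-1/2}\rceil$) bound the ratio $f^+/f_t^{--}$ by $O(\min\{1+pn/t,\ p^{-1/2}\})$. By Theorem 5, this is tight up to a factor $O(\log(2n/t))$. It is tight up to a constant when also $p\ge(\Lambda/n)^{2/3}$.*

## 6. Conclusions, extensions and a conjecture

The two pairwise independent extensions behave very differently. The upper one is always within a constant factor of the concave closure. The lower one can be smaller by a factor of order $(n/\log n)^{1/3}$, and never by more. Higher orders of independence close this gap slowly: a bounded ratio for all monotone submodular functions requires $t$ to be a constant fraction of $n$.

We have not optimized the constants, and Corollary 8 makes no claim about online schemes or running time. The dependence on the marginals is also not fully settled. For fixed $t$ and identical marginals $p=n^{-a}$ with $0<a<1$, optimizing $T$ in Lemma 11 bounds the ratio by $O(n^{\gamma(a)})$, where

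$$\gamma(a)=\min_{r\in\{0,1,2,\dots\}}\frac{\max\{1-a,\ ra\}}{r+1}$$

and the implied constant may depend on $a$. Theorem 5 shows that this exponent is correct for $a\ge1/2$. We expect the same in the remaining range.

**Conjecture 15** *For fixed $t\ge2$ and $0<a<1/2$, the supremum of $f^+(x)/f_t^{--}(x)$ over $f\in\mathcal F_n$ at $x=(n^{-a},\dots,n^{-a})$ is $n^{\gamma(a)-o(1)}$.*

## Appendix A. Proofs of the corollaries

Let $f^*$ and $D^*$ be the rank function and the minimizing distribution given by Theorem 5 at $p=(\Lambda/n)^{2/3}$. Let $F^*$ be the mean of $f^*$ under mutual independence with these marginals. By (4), $\mathbb E_{D^*}f^*=O(F^*/\Gamma(n,t))$.

For a matroid and weights $w\ge0$, let $r_w(S)$ be the maximum weight of an independent subset of $S$. Then $r_w\in\mathcal F_n$.

### A.1. Proof of Corollary 6

Every available reward satisfies $F(x)/\Gamma(n,t)\le f_t^{--}(x)\le F(x)$, which gives the guarantee.

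For tightness, offer $f^*$ and a modular reward with mean $F^*/2$. Maximizing $F$ selects $f^*$. The modular reward, however, earns $F^*/2$ under every distribution with the given marginals. ∎

### A.2. Proof of Corollary 7

Fix prices $w$, and let $S$ be the set of buyers whose values are at least their prices. Offering service in decreasing order of price, whenever it is feasible, earns $r_w(S)$. No other order earns more.

By Yan's theorem, after averaging over any randomization of the prices, some $w$ gives $\mathbb Er_w(S)\ge(1-1/e)\mathrm{OPT}$ under mutual independence. If the values are $t$-wise independent, then so is $S$, with the same marginals. The revenue therefore falls by a factor of at most $\Gamma(n,t)$.

For the converse, take the matroid of $f^*$. Give value $1$ to the buyers in $S\sim D^*$ and value $0$ to the others. Under mutual independence, unit prices earn $F^*$. Under $D^*$, individual rationality bounds the expected revenue by the expected optimal welfare, which is $\mathbb E_{D^*}f^*$. ∎

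### A.3. Proof of Corollary 8

A $c$-balanced scheme for a given distribution exists if and only if $\mathbb Er_w(S)\ge c\sum_iw_ix_i$ for all $w\ge0$ (Dughmi, 2020; restated as Theorem 2.1 of Dughmi et al., 2024). If $x$ lies in the independent set polytope, then $r_w^+(x)\ge\sum_iw_ix_i$. So $c=1/\Gamma(n,t)$ is achievable.

For the converse, work in the matroid of $f^*$. Let $I$ be a basis of a mutually independent sample with marginals $p$, and put $z_i=\mathbb P(i\in I)\le p$. Then $z$ lies in the polytope and $|z|=F^*$. Thin $D^*$ to have marginals $z$. A $c$-balanced scheme for the thinned distribution satisfies $cF^*\le\mathbb E_{D^*}f^*$. Now apply (4). ∎
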